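# Parametric Submodular and Nonsubmodular Minimization: From One Minimizer to the Entire Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization paths in sparse estimation and projections in online learning both require minimizing a one-parameter family of set functions at every value of the parameter. We show that on $n$ elements the entire path can be computed with $O(n^2\log n)$ value queries by a deterministic strongly polynomial algorithm. A Las Vegas variant uses $O(n^2\log^2 n)$ queries and $\tilde O(n^3)$ arithmetic operations. For submodular functions this gives the principal partition and the minimum-norm base with arbitrary weights, improving the previous strongly polynomial bounds by a factor of about $n$. For the principal partition, the number of queries is optimal up to a factor $O(\log n)$. For the nonsubmodular class of El Halabi and Jegelka (2020) and Lin et al. (2022), one run attains the $(\alpha,\beta)$ guarantee at every regularization parameter, with no additive error. The same bounds hold for line search in submodular polyhedra. The main idea is that isotonic regression along one chain of sets produces a cutting plane that is valid for all parameter values at once.

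## 1 Introduction

Set functions in machine learning usually come with a parameter. In structured sparse estimation one minimizes $\lambda\bar f(S)-\underline f(S)$, where $\bar f$ penalizes the support $S$, $\underline f$ measures the quality of the fit, and $\lambda$ is chosen afterwards by validation. The proximal operator of a Lovász extension is determined by the minimizers of $f(S)+\lambda|S|$ for all real $\lambda$. So is the Euclidean projection onto a base polytope, which online gradient methods over that polytope compute in each round (Bach, 2013).

For minimum cuts, Gallo, Grigoriadis and Tarjan (1989) showed that the whole path costs no more than one run of the push–relabel algorithm. Analogous results hold for the combinatorial algorithms that minimize a general submodular function. The fastest algorithms, however, use cutting planes. Ene and Nguyen (2026) recently minimized one submodular function in strongly polynomial time with $\tilde O(n^2)$ queries and $\tilde O(n^3)$ operations. The standard way to obtain the path from such an algorithm calls it $\Theta(n)$ times in the worst case.

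Less is known without submodularity. El Halabi and Jegelka (2020) considered $f=\bar f-\underline f$ with $\bar f$ being $\alpha$-weakly DR-submodular and $\underline f$ being $\beta$-weakly DR-supermodular. They approached the benchmark $\bar f(S)/\alpha-\beta\underline f(S)$ by a subgradient method, and Lin, Pacchiano, Yu and Jordan (2022) carried that benchmark over to online learning. These methods treat one parameter value at a time and leave an additive error. Moreover, the minimizers for different parameters need not be nested, so the usual divide-and-conquer arguments do not apply. This leads to the following question:

> **Can we compute the entire path at the price of a single minimization?**

We show that we can, both for submodular functions and for this nonsubmodular class.

**Contribution.** We introduce a game in which a learner proposes chains of sets and an opponent replies with linear inequalities, and we show that the learner can end it in $O(n\log n)$ rounds. We then construct replies that are valid at every parameter value simultaneously. The resulting query bounds do not depend on the magnitude of any input.

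| Problem | Best previous bound known to us | This paper |
|---|---|---|
| Weighted minimum-norm base; separable convex minimization over a base polytope | $\tilde O(n^3)$ | $O(n^2\log n)$ |
| Principal partition (all minimizers for all $\lambda$) | $\tilde O(n^3)$ | $O(n^2\log n)$; $\Omega(n^2)$ is necessary |
| Line search in a submodular polyhedron, arbitrary direction | $\tilde O(n^4)$ | $O(n^2\log n)$ |
| Exact $(\alpha,\beta)$ guarantee along the whole path | none | $O(n^2\log n)$ |

The previous bounds combine the algorithm of Ene and Nguyen with the reductions described in Section 2. Near-quadratic minimization of a *single* submodular function is their result, and we do not claim it. Calling that algorithm repeatedly does not give our bounds, because we must share each query among all parameter values. The step that allows this is Lemma 5.1, which uses neither submodularity nor nested minimizers.

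**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $\chi_S$ for the indicator vector of $S$, and $x(S)=\sum_{i\in S}x_i$. All set functions satisfy $f(\emptyset)=0$, and $f(i\mid A)=f(A\cup\{i\})-f(A)$. For a positive definite matrix $M$, we let $\|u\|_M=(u^\top Mu)^{1/2}$. The notation $\tilde O$ hides powers of $\log n$. An algorithm is strongly polynomial if it makes $\mathrm{poly}(n)$ queries and arithmetic operations and, on rational input, uses numbers of polynomial size.

## 2 Related Work

The decomposition algorithm of Fujishige (1980) and Groenevelt (1991) reduces separable convex minimization over a base polytope to $O(n)$ submodular minimizations. Fleischer and Iwata (2003) and Nagano (2007a) avoided this factor within combinatorial algorithms; the latter uses $O(n^5)$ queries. For bounded integer data one can bisect on $\lambda$, as Hochbaum (2001) does for cuts, but the cost then depends on the magnitudes of the data. For line search, Nagano (2007b) gave a strongly polynomial algorithm, and Goemans, Gupta and Jaillet (2017) showed that discrete Newton's method needs $O(n^2)$ minimizations. Kumar and Bach (2017) used isotonic regression on ordered partitions in an active-set method. We use its residual as a cutting plane.

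A second line of work obtains strongly polynomial bounds from convex optimization. Lee, Sidford and Wong (2015) and Dadush, Végh and Zambelli (2018) extract combinatorial information from approximate solutions. Jiang (2022) reduces the dimension when the search region becomes thin, and carries his progress across these reductions. Our learner follows this general plan. Its geometric tools are adapted from Tarasov, Khachiyan and Erlikh (1988), Atkinson and Vaidya (1995), and Bang (1951). The lazy matrix updates follow Cohen, Lee and Song (2019), in the dyadic form of Lee and Vempala (2021). Our lower bound uses a perturbation argument in the style of Graur et al. (2020).

## 3 Preliminaries and Technical Background

We first recall the function classes, then define the parametric problem and the game that solves it.

### 3.1 Structured nonsubmodular functions

Let $\alpha,\beta\in(0,1]$, and let $A\subseteq B$ and $i\notin B$ be arbitrary. A function $f$ is *submodular* if $f(i\mid A)\ge f(i\mid B)$. We call $(\bar f,\underline f)$ an *$(\alpha,\beta)$-pair* if both functions are nondecreasing and
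$$\bar f(i\mid A)\ge\alpha\bar f(i\mid B),\qquad \underline f(i\mid B)\ge\beta\underline f(i\mid A).$$
These are weak DR-submodularity and weak DR-supermodularity, respectively.

For an ordering $\pi$ of $[n]$, let $P_i^\pi$ be the set of predecessors of $i$. For any set function $f$, define
$$f^+(S)=\max_\pi\sum_{i\in S}f(i\mid P_i^\pi).$$

**Proposition 3.1** (Edmonds, 1970; El Halabi and Jegelka, 2020). *If $f$ is submodular, then $f^+=f$. If $f=\bar f-\underline f$ for an $(\alpha,\beta)$-pair, then $f^+\le\bar f/\alpha-\beta\underline f$.*

Both upper bounds follow by comparing each marginal with the marginal at $P_i^\pi\cap S$ and telescoping. Placing $S$ first shows that $f^+\ge f$.

A *chain* is a sequence $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_k=[n]$. Its *blocks* are $B_j=A_j\setminus A_{j-1}$. If $S$ is a union of blocks, refining the chain to an ordering gives
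$$\sum_{j:\,B_j\subseteq S}\big(f(A_j)-f(A_{j-1})\big)\le f^+(S).\tag{1}$$

For submodular $f$, let $P(f)=\{b:b(S)\le f(S)\text{ for all }S\}$. The base polytope is $B(f)=\{b\in P(f):b([n])=f([n])\}$, and the Lovász extension is $f_L(x)=\max_{b\in B(f)}b^\top x$.

### 3.2 Monotone parametric families

**Definition 3.2.** A family $(f_\lambda)_{\lambda\in I}$, with $I=[\lambda_-,\lambda_+]$, is *monotone* if for all $i\notin A$ the map $\lambda\mapsto f_\lambda(i\mid A)$ is continuous and nondecreasing, nonpositive at $\lambda_-$, and nonnegative at $\lambda_+$.

A *query* at $A$ returns the function $\lambda\mapsto f_\lambda(A)$. A *root computation* takes two queried sets $A\subset A'$ and finds a zero of $f_\lambda(A')-f_\lambda(A)$ in a subinterval known to contain one. For families affine in $\lambda$, this takes $O(1)$ arithmetic operations.

**Example 3.3 (Regularization path).** For an $(\alpha,\beta)$-pair, let $f_\lambda=\lambda\bar f-(1-\lambda)\underline f$ on $I=[0,1]$. A query consists of one value of $\bar f$ and one value of $\underline f$.

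**Example 3.4 (Separable convex minimization).** Let $\psi_1,\dots,\psi_n$ be differentiable and strictly convex on $\mathbb R$. Suppose that every equation $f(i\mid A)+\psi_i'(\lambda)=0$ with $i\notin A$ is solvable, and set
$$f_\lambda(S)=f(S)+\sum_{i\in S}\psi_i'(\lambda).$$
This family is monotone on every sufficiently large interval. Roots are unique, so the algorithm need not know the interval. A query is one value of $f$.

The choice $\psi_i(t)=w_it^2/2$ with $w_i>0$ gives $f_\lambda=f+\lambda w$. For submodular $f$, the *principal partition* is the description of all minimizers of all these functions (Fujishige, 2005).

### 3.3 The chain game

In each round the learner announces a chain $A_0,\dots,A_k$. The opponent replies with a vector $d\in\mathbb R^k$ whose partial sums $D_j=d_1+\dots+d_j$ satisfy
$$D_j\ge0\ \text{ for all }j,\qquad D_0=D_k=0.\tag{2}$$
For a union of blocks $S$, write $d(S)=\sum_{j:B_j\subseteq S}d_j$. A set *survives* the round if it is a union of blocks and $d(S)\le0$. The game ends as soon as $d=0$.

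The learner must obey one rule: **a set that has survived all earlier rounds must be a union of blocks of the current chain.** If such a learner ends the game, then
$$\text{no set $S$ has $d(S)<0$ in every round in which $S$ is a union of blocks.}\tag{3}$$
Indeed, such a set would survive by induction, and it would satisfy $d(S)<0$ in the last round, where $d=0$.

## 4 Cutting-Plane Algorithm for the Chain Game

The learner maintains a region containing $R\chi_S$ for every surviving set $S$, where $R=\mathrm{poly}(n)$. The proofs for this section are in Appendices A and B.

### 4.1 Localization

A *localizer* repeatedly announces a point $z$ and a positive definite matrix $M$. After each announcement it receives a vector $a$ such that
$$a\in(nR)^{-1}\mathbb Z^n,\qquad \|a\|_1\le1,\qquad a^\top z+\|a\|_M\ge1.\tag{4}$$

**Proposition 4.1.** *Let $R\ge n$ be an integer. There are two deterministic localizers and an integer $\Lambda=O(n\log R)$ such that, at each announcement:*

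1. *$M_{ii}\le R^2$ for all $i$;*
2. *$\|x-z\|_{M^{-1}}\le\Lambda$ for every $x\in[-R,R]^n$ that satisfies $a^\top x\le1$ for all vectors $a$ received so far.*

*The first localizer can receive at most $O(n\log R)$ vectors, and runs in time $\mathrm{poly}(n,\log R)$. The second can receive at most $O(n\log^2R)$ vectors, and uses $n^3\log^{O(1)}R$ arithmetic operations in total, on numbers of polynomial size.*

### 4.2 The learner

Fix $R=Cn^7$, where the integer $C$ is large enough that
$$R\ge16n^4\Lambda^2.\tag{5}$$
The learner groups elements that no surviving set can separate. It orders the groups using a point whose coordinates are far apart. This spacing makes every nonzero reply a useful cut, whatever its magnitude.

> **Algorithm 1: Chain Learner**
>
> Start a localizer. In each round:
>
> 1. Obtain $(z,M)$.
> 2. Join $i$ and $j$ if $\|e_i-e_j\|_M<R/(2\Lambda)$. The blocks are the connected components of this graph. Choose a representative in each block.
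> 3. Find $y$ with $\|y-z\|_{M^{-1}}\le1$ and $|y_i-y_j|\ge n$ for all distinct representatives $i,j$.
> 4. Order the representatives so that $y_{r_1}>\dots>y_{r_k}$, and announce the corresponding chain.
> 5. Receive $d$, and stop if $d=0$.
> 6. Let $D=\max_jD_j$ and $q_j=\lfloor RD_j/D\rfloor/(nR)$. Send the localizer the vector $a$ with $a_{r_j}=q_j-q_{j-1}$ and zeros elsewhere.

**Theorem 4.2.** *Algorithm 1 obeys the rule of the chain game against every opponent. With the first localizer, it has a deterministic strongly polynomial implementation that ends the game in $O(n\log n)$ rounds. With the second, it has a Las Vegas implementation that ends the game in $O(n\log^2n)$ rounds, using $\tilde O(n^3)$ arithmetic operations in expectation.*

**Remark 4.3.** The learner has no designated target, and (3) holds for all sets simultaneously. This is what allows one game to serve infinitely many minimization problems.

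## 5 Parametric Minimization Algorithm

We now supply the opponent's replies. The proofs for this section are in Appendices C and D.

### 5.1 The general framework

> **Algorithm 2: Entire Path**
>
> Run Algorithm 1, answering each chain $A_0,\dots,A_k$ as follows.
>
> 1. Query the chain, and let $g_j(\lambda)=f_\lambda(A_j)-f_\lambda(A_{j-1})$.
> 2. Put each index $j$ in its own *pool*, whose value is a root of $g_j$.
> 3. While a pool of value $\lambda$ is immediately followed by a pool of value $\lambda'>\lambda$, merge the two. The new value is a root in $[\lambda,\lambda']$ of the sum of the $g_j$ over the merged pool.
> 4. Let $\lambda_j$ be the value of the pool containing $j$, and reply $d_j=g_j(\lambda_j)$.
>
> Output the list $\mathcal L$ of all queried sets, together with the last chain and its values $\lambda_j$.

Steps 2 and 3 are the classical pool-adjacent-violators procedure (see Best et al., 2000). For the family $f+\lambda w$, the partial sum $D_j$ is the height of the point $(w(A_j),f(A_j))$ above the lower convex hull of these points.

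**Lemma 5.1.** *For a monotone family, the reply $d$ satisfies (2). Moreover, for every $\lambda\in I$, the set $Z_\lambda=\bigcup_{j:\lambda_j>\lambda}B_j$ belongs to the chain, and*
$$d(S)\le f_\lambda^+(S)-f_\lambda(Z_\lambda)\qquad\text{for every union of blocks }S.\tag{6}$$

The left side of (6) does not depend on $\lambda$. Hence a set survives whenever its benchmark beats the chain at some parameter value, even though we do not know that value.

**Theorem 5.2.** *For every monotone family, the output of Algorithm 2 satisfies*
$$\min_{A\in\mathcal L}f_\lambda(A)\le\min_{S\subseteq[n]}f_\lambda^+(S)\qquad\text{for all }\lambda\in I.$$
*The algorithm has two implementations:*

- *a deterministic one, with $O(n^2\log n)$ queries and root computations and $\mathrm{poly}(n)$ other operations;*
- *a Las Vegas one, with $O(n^2\log^2n)$ queries and root computations and $\tilde O(n^3)$ other operations in expectation.*

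*For affine families, the deterministic implementation is strongly polynomial.*

### 5.2 Nonsubmodular setting

**Theorem 5.3.** *Apply Algorithm 2 to Example 3.3. Then the following hold for every $S\subseteq[n]$.*

1. *For all $s,t\ge0$,*
$$\min_{A\in\mathcal L}\big(s\bar f(A)-t\underline f(A)\big)\le\frac s\alpha\bar f(S)-t\beta\underline f(S).$$
2. *Some distribution on at most two members $A$ of $\mathcal L$ satisfies $\mathbb E\bar f(A)\le\bar f(S)/\alpha$ and $\mathbb E\underline f(A)\ge\beta\underline f(S)$.*
3. *If $\underline f(S)>0$, then some $A\in\mathcal L$ with $\underline f(A)>0$ satisfies $\bar f(A)/\underline f(A)\le(\alpha\beta)^{-1}\bar f(S)/\underline f(S)$.*

**Remark 5.4.** The algorithm does not use $\alpha$ or $\beta$. El Halabi and Jegelka (2020, Theorem 2) show that the guarantee in part 1 cannot be improved with subexponentially many queries, even at a single parameter value. If only $f=\bar f-\underline f$ can be queried, the family $f+\lambda|S|$ still gives part 1 for $s=t=1$.

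### 5.3 Submodular setting

**Theorem 5.5.** *Let $f$ be submodular, and apply Algorithm 2 to Example 3.4. For $i$ in block $B_j$ of the last chain, put $x_i=\lambda_j$ and $b_i=-\psi_i'(x_i)$. Then:*

1. *The set $\{i:x_i>\lambda\}$ minimizes $f_\lambda$ for every $\lambda\in\mathbb R$.*
2. *The vector $x$ minimizes $f_L(x)+\sum_i\psi_i(x_i)$ over $\mathbb R^n$. The vector $b$ minimizes $\sum_i\psi_i^*(-b_i)$ over $B(f)$, where $\psi_i^*$ is the convex conjugate.*
3. *With at most $\binom n2$ further queries, one obtains sets $C_1,\dots,C_k$ with the following property. For every $\lambda$, the minimizers of $f_\lambda$ are exactly the unions $S$ of sets $C_j$ that satisfy $\{i:x_i>\lambda\}\subseteq S\subseteq\{i:x_i\ge\lambda\}$.*

*Conversely, every deterministic or zero-error algorithm that describes all minimizers of a submodular function needs at least $\lfloor n^2/4\rfloor$ queries in the worst case.*

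**Remark 5.6.** Taking $\psi_i(t)=w_it^2/2$ gives the base minimizing $\sum_ib_i^2/w_i$, and shows that the principal partition has query complexity $\tilde\Theta(n^2)$. The lower bound concerns part 3 only. We do not claim that quadratically many queries are needed for parts 1 and 2.

The queries of the deterministic algorithm form $O(n\log n)$ parallel batches, which matters when answers are delayed. This is nearly optimal: finding even one minimizer requires $\Omega(n/\log n)$ batches of polynomial size (Chakrabarty et al., 2022).

Line search is not a monotone problem when the direction has entries of both signs, but the same game applies.

**Theorem 5.7.** *Let $f$ be submodular, let $b^0\in P(f)$, and let $v\in\mathbb R^n$ have a positive entry. Then $\max\{\rho:b^0+\rho v\in P(f)\}$ can be computed within either set of bounds in Theorem 5.2.*

## 6 Concluding Remarks

A single cutting-plane run solves a monotone family of set-function minimization problems at every parameter value. For submodular functions, this determines the query complexity of the principal partition up to a logarithmic factor. For $(\alpha,\beta)$-pairs, it gives the optimal approximation guarantee along the whole regularization path. Our results leave open the remaining logarithmic factor, and whether a similar sharing of queries is possible for minimum-cost submodular flow.

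## A Proof of Proposition 4.1

### A.1 Inscribed ellipsoids

Let $K$ be the set of $x\in[-R,R]^n$ satisfying all received inequalities $a^\top x\le1$. By (4), $K$ contains the Euclidean unit ball $\mathbb B$. Let $W(K)$ be the largest volume of an ellipsoid contained in $K$.

Compute an ellipsoid $z+E\mathbb B\subseteq K$ of volume at least $\gamma W(K)$, where $\gamma=0.99$. This takes polynomial time (Khachiyan and Todd, 1993), since every coefficient has $O(\log R)$ bits. Announce $z$ and $M=EE^\top/16$. Property 1 is immediate.

Change coordinates so that the computed ellipsoid is $\mathbb B$. We claim that whenever $c+N\mathbb B\subseteq K$ with $N$ positive definite,
$$\det\frac{I+N}2\le\gamma^{-1},\qquad \det N\cdot\Big(1+\frac14c^\top N^{-1}c\Big)\le\gamma^{-2}.\tag{7}$$
The first bound holds because $c/2+\frac{I+N}{2}\mathbb B\subseteq K$ by convexity. For the second, let $h$ be the support function of $K-c/2$. Then
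$$h(u)+c^\top u/2\ge\|u\|,\qquad h(u)-c^\top u/2\ge\|Nu\|.$$
Multiplying gives $h(u)^2\ge u^\top(N+cc^\top/4)u$. Hence $K$ contains a translate of $(N+cc^\top/4)^{1/2}\mathbb B$, which proves (7).

For $x\in K$, apply the second bound with $c=x/(2n)$ and $N=(1-\frac1{2n})I$. Since $\det N\ge1/2$, we obtain $\|x\|\le5n$. Thus property 2 holds for any $\Lambda\ge20n$.

By (4), the next inequality has the form $u^\top x\le\theta$ with $\|u\|=1$ and $\theta\le1/4$. Let $c+N\mathbb B$ lie in the new polytope and put $\nu=\|Nu\|$, so that $u^\top c+\nu\le1/4$.

- If $\nu\ge1/2$, then $c^\top N^{-1}c\ge(u^\top c)^2/(u^\top Nu)\ge(\nu-1/4)^2/\nu\ge1/8$. By (7), $\det N\le\frac{32}{33}\gamma^{-2}$.
- If $\nu<1/2$, then $N$ has an eigenvalue below $1/2$. The quantity $4\mu/(1+\mu)^2$ is at most $1$ for all $\mu>0$, and at most $8/9$ for $\mu\le1/2$. By (7), $\det N\le\frac89\gamma^{-2}$.

In both cases $\det N\le0.99$, so each received vector multiplies $W(K)$ by at most $0.99$. In the original coordinates, $W(K)/\mathrm{vol}(\mathbb B)$ starts at $R^n$ and never falls below $1$. At most $O(n\log R)$ vectors can therefore be received.

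### A.2 Analytic centers

Maintain a list of $m$ inequalities $a_i^\top x\le b_i$, with slacks $s_i(x)=b_i-a_i^\top x$ and reference values $\kappa_i$. The list always contains the $2n$ box inequalities $\pm x_j\le R$, for which $\kappa_i=R$. We call the other inequalities *cuts*.

Let $\phi=-\sum_i\log s_i$. At the current point $z$, write
$$s_i=s_i(z),\qquad H=\sum_i\frac{a_ia_i^\top}{s_i^2},\qquad \delta=\|\nabla\phi(z)\|_{H^{-1}}.$$
We use two standard facts for $\delta<1$ (Nesterov, 2004, Section 4.1). First, $\phi(z)-\min\phi\le-\delta-\log(1-\delta)$. Second, a Newton step remains feasible and reduces $\delta$ to at most $(\delta/(1-\delta))^2$.

Between steps we maintain $\delta\le1/100$ and numbers $\tilde s_i\in[s_i/3,3s_i]$. We also maintain
$$M=\frac19\Big(\sum_i\frac{a_ia_i^\top}{\tilde s_i^2}\Big)^{-1},\qquad\text{so that}\qquad \frac1{81}H^{-1}\preceq M\preceq H^{-1}.$$
Start from $z=0$. Each step performs one of the following operations and then recenters $z$.

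- **Drop.** If some cut has $s_i>2\kappa_i$ and $s_i\ge45\|a_i\|_M$, delete it.
- **Add.** Otherwise, set $\kappa_i\leftarrow s_i$ for every cut with $s_i>2\kappa_i$. Announce $(z,M)$ and receive $a$. Let $s$ be the power of two in $[45\|a\|_M,90\|a\|_M)$. Append the cut $a^\top x\le a^\top z+s$ with $\kappa=2s$.

**Properties 1 and 2.** The box inequalities give $H\succeq I/R^2$, which proves property 1. By (4), every $b_i$ is at least $1$, so each point $x$ in property 2 is feasible for the list.

For a feasible $x$, let $r_i=s_i(x)/s_i\ge0$ and $\rho=\|x-z\|_H=\|\mathbf 1-r\|$. Since $\sum_i(1-r_i)=\nabla\phi(z)^\top(x-z)$,
$$\rho\le\sqrt m+\sum_ir_i\le\sqrt m+m+\delta\rho.$$
Hence $\rho\le3m$ and $\|x-z\|_{M^{-1}}\le27m$. Taking $x=0$ also gives $s_i\ge1/(3m+1)$. Property 2 will follow from the bound on $m$ below.

**Length of the list.** Whenever $\kappa_i$ is set, we have $\kappa_i\le180\|a_i\|_M\le180R$. At the creation of a cut, (4) gives $1\le(27m+1)\|a\|_M$, so $\kappa\ge1/m$. Later resets only increase $\kappa$.

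Consider a moment when $m$ reaches a new maximum. Order the current cuts by the time at which their reference values were last set, and let
$$Q_i=I/R^2+\sum_{j<i}a_ja_j^\top/\kappa_j^2.$$
When $\kappa_i$ was last set, every earlier cut $j$ was present and satisfied $s_j\le2\kappa_j$. At that time $H\succeq Q_i/4$, and therefore $a_i^\top Q_i^{-1}a_i\ge\kappa_i^2/360^2$. Let $Q$ be the matrix obtained by including all the cuts. The matrix determinant lemma gives
$$R^{-2n}(1+360^{-2})^{m-2n}\le\det Q\le(1+m^3)^n.$$
Since $R\ge n$, it follows that $m=O(n\log R)$.

**Number of steps.** Let $\Psi=\min_x\sum_i\log(\kappa_i/s_i(x))$. Initially $\Psi=0$, and evaluating at $x=0$ shows that always $\Psi\le m\log(180R)$.

Each operation increases the sum at $z$ by at least $\log2$. The added or deleted inequality satisfies $\|a_i\|_{H^{-1}}\le s_i/5$. Immediately after the operation, therefore,
$$\delta\le(1/100+1/5)\sqrt{25/24}<1/4.$$
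The sum at $z$ then exceeds its minimum by at most $0.04$, so $\Psi$ grows by at least $1/2$. The number of steps is thus at most $T=O(n\log^2R)$.

**Recentering.** Three Newton steps reduce $\delta$ from $1/4$ to below $1/1000$. Together they move the vector $(\log s_i)_i$ by less than $1/2$ in Euclidean norm. The Hessians involved are within a constant factor of $M^{-1}$, and their eigenvalues lie between $R^{-2}$ and $\mathrm{poly}(m)$. Richardson iteration preconditioned by $M$ therefore solves each Newton system to accuracy $R^{-c}$ in $O(mn\log R)$ operations, for any constant $c$. Choose $c$ large and round $z$ to $O(\log R)$ bits. We then retain $\delta\le1/100$, and $(\log s_i)_i$ moves by at most $1$ per step.

**Maintaining $M$.** Let $J=\lceil\log_2T\rceil+1$. A new cut receives $\tilde s_i=s_i$ at the end of its step. After step $t$, for each $j$ with $2^j\mid t$, examine the inequalities present since the end of step $t-2^j$. Refresh $\tilde s_i\leftarrow s_i$ if $\log s_i$ has changed by more than $1/(2J)$ over that period.

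The time since the last refresh of $i$ splits into at most $2J$ aligned dyadic intervals, none of which triggered a refresh. Hence $|\log(\tilde s_i/s_i)|\le1$, as required. If $2^j$ is the largest power of two dividing $t$, the movement bound shows that $r=O(J^24^j)$ rows change at step $t$.

Let $m$ now denote the maximum length of the list. The Woodbury identity updates $M$ and all values $\|a_i\|_M^2$ using $O((m/r)^2)$ multiplications and inversions of $r\times r$ matrices. The matrix multiplication exponent is below $5/2$, so this costs $O(m^2\sqrt r)$ operations. Summing over $t$ gives $O(m^2TJ^2)=n^3\log^{O(1)}R$. The entries of $a_i$, $b_i$, $z$ and $\tilde s_i$ have $O(\log R)$ bits, so these exact computations involve only rationals of polynomial size. ∎

## B Analysis of Algorithm 1

### B.1 Technical lemma

**Lemma B.1.** *Step 3 of Algorithm 1 can be carried out deterministically in polynomial time, or with $O(n^2)$ arithmetic operations in expectation.*

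*Proof.* Let $\Delta=R/(2\Lambda)$. Any two representatives satisfy $\Delta\le\|e_i-e_j\|_M\le2R$.

For the randomized method, draw $\xi$ uniformly from $(n^3R)^{-1}\{1,\dots,n^2\}^n$ and set $y=z+M\xi$. Then $\|y-z\|_{M^{-1}}=\|\xi\|_M\le R\|\xi\|_1\le1$. For a pair of representatives, one of $M_{ii}-M_{ij}$ and $M_{jj}-M_{ij}$ is at least $\Delta^2/2$. By (5), one grid step in the corresponding coordinate of $\xi$ changes $y_i-y_j$ by at least $R/(8n^3\Lambda^2)\ge2n$. Hence $|y_i-y_j|<n$ with probability at most $n^{-2}$. A draw succeeds for all pairs with probability at least $1/2$, and we repeat until one does.

The deterministic method follows Bang (1951). For each pair $p=\{i,j\}$ of representatives with $i<j$, let $u_p=M(e_i-e_j)/(n^2R)$, so that $\|u_p\|_{M^{-1}}\le2/n^2$. For any signs $\epsilon_p$, the point $y=z+\sum_p\epsilon_pu_p$ satisfies $\|y-z\|_{M^{-1}}\le1$.

Whenever $|y_i-y_j|<n$, flip $\epsilon_p$. By (5), this increases $\|y\|_{M^{-1}}^2$ by
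$$\frac4{n^2R}\Big(\frac{\|e_i-e_j\|_M^2}{n^2R}-\epsilon_p(y_i-y_j)\Big)\ge\frac4{nR}.$$
Property 2 at $x=0$ gives $\|y\|_{M^{-1}}\le\Lambda+1$. The process therefore stops after polynomially many flips. ∎

### B.2 Proof of Theorem 4.2

We first check that the vector $a$ satisfies (4). If $d\ne0$, then $D>0$. We have $q_0=q_k=0$, $q_j\ge0$ and $\max_jq_j=1/n$. Thus $\|a\|_1\le1$, and $a\in(nR)^{-1}\mathbb Z^n$ by construction. Summation by parts gives
$$a^\top z+\|a\|_M\ge a^\top y=\sum_{j=1}^{k-1}q_j\,(y_{r_j}-y_{r_{j+1}})\ge1.$$
The bounds on the number of rounds now follow from Proposition 4.1.

Next we check the rule of the game. We have $|a_{r_j}-d_j/(nD)|\le1/(nR)$. If $S$ survives a round, then
$$a^\top(R\chi_S)\le\frac{R\,d(S)}{nD}+\frac kn\le1.$$
Suppose that $S$ has survived all earlier rounds. Property 2 then applies to both $0$ and $R\chi_S$, so $\|R\chi_S\|_{M^{-1}}\le2\Lambda$. If $i$ and $j$ are joined in step 2,
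$$R\,|\chi_S(i)-\chi_S(j)|\le2\Lambda\|e_i-e_j\|_M<R.$$
So $S$ does not separate $i$ from $j$, and $S$ is a union of blocks.

Finally, each $q_j$ is found with $O(\log R)$ comparisons. The rest of the computation depends on $d$ only through these $O(\log n)$-bit numbers. Proposition 4.1 and Lemma B.1 give the stated running times. ∎

## C Analysis of Algorithm 2

### C.1 Proof of Lemma 5.1

Each $g_j$ is a sum of marginals, so it is continuous and nondecreasing and has a root in $I$. We maintain the following invariant: within a pool of value $\lambda$, the partial sums of $g_j(\lambda)$ are nonnegative and their total is zero. It holds for singletons.

Suppose that a pool $P$ of value $\lambda$ is followed by a pool $P'$ of value $\lambda'>\lambda$. The sum of the $g_j$ over $P\cup P'$ is nonpositive at $\lambda$ and nonnegative at $\lambda'$. It therefore has a root $\mu\in[\lambda,\lambda']$.

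Partial sums ending in $P$ remain nonnegative at $\mu\ge\lambda$. A partial sum ending in $P'$ is the negative of a suffix sum of $P'$. That suffix sum is nonpositive at $\lambda'$, hence also at $\mu\le\lambda'$. This proves the invariant, and (2) follows. Fewer than $2k$ roots are computed.

At the end, $\lambda_1\ge\dots\ge\lambda_k$. Thus $Z_\lambda$ is a union of initial pools, so it belongs to the chain and $d(Z_\lambda)=0$. Blocks outside $Z_\lambda$ have $\lambda_j\le\lambda$, and blocks inside have $\lambda_j>\lambda$. By monotonicity,
$$
\begin{aligned}
d(S)=d(S)-d(Z_\lambda)&=\sum_{B_j\subseteq S\setminus Z_\lambda}g_j(\lambda_j)-\sum_{B_j\subseteq Z_\lambda\setminus S}g_j(\lambda_j)\\
&\le\sum_{B_j\subseteq S\setminus Z_\lambda}g_j(\lambda)-\sum_{B_j\subseteq Z_\lambda\setminus S}g_j(\lambda)\\
&=\sum_{B_j\subseteq S}g_j(\lambda)-f_\lambda(Z_\lambda).
\end{aligned}
$$
Applying (1) gives (6). ∎

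### C.2 Proof of Theorem 5.2

Suppose that $f_\lambda^+(S)<\min_{A\in\mathcal L}f_\lambda(A)$ for some $\lambda$ and $S$. In each round, $Z_\lambda$ belongs to $\mathcal L$. By (6), $d(S)<0$ in every round in which $S$ is a union of blocks. This contradicts (3).

A round uses $O(n)$ queries and root computations, and $O(n^2)$ operations to write down the sets. The complexity bounds follow from Theorem 4.2. For affine families, each $\lambda_j$ is a quotient of differences of queried coefficients, or an endpoint of the search interval. All numbers therefore have polynomial size. ∎

### C.3 Proof of Theorem 5.3

The functions $\lambda\bar f$ and $(1-\lambda)\underline f$ form an $(\alpha,\beta)$-pair. Part 1 follows from Theorem 5.2 and Proposition 3.1 with $\lambda=s/(s+t)$; the case $s=t=0$ is trivial.

Let $\Pi$ be the convex hull of the points $(\bar f(A),-\underline f(A))$ for $A\in\mathcal L$. If $(\bar f(S)/\alpha,-\beta\underline f(S))$ lay outside $\Pi+\mathbb R_+^2$, a separating line would have a nonnegative normal and contradict part 1. So some point of $\Pi$ is coordinatewise at most this point. Moving it left to the boundary of $\Pi$ gives a combination of at most two vertices, which proves part 2.

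If $\underline f(S)>0$, the distribution in part 2 has $\mathbb E\underline f(A)>0$. One of its sets with $\underline f(A)>0$ has ratio at most $\mathbb E\bar f(A)/\mathbb E\underline f(A)$. This proves part 3. ∎

## D Proofs for the Submodular Setting

### D.1 Proof of Theorem 5.5

**Part 1.** Each $f_\lambda$ is submodular, so $f_\lambda^+=f_\lambda$. By (6), every minimizer $S$ of every $f_\lambda$ survives every round. In particular, $S$ is a union of blocks of the last chain. In that round $d=0$, so (6) gives $f_\lambda(Z_\lambda)\le f_\lambda(S)$, where $Z_\lambda=\{i:x_i>\lambda\}$. The run does not depend on $I$, which may be arbitrarily large, so this holds for all real $\lambda$.

**Part 2.** For $y\in I^n$, the level-set formula for the Lovász extension gives
$$f_L(y)+\sum_i\psi_i(y_i)=\text{const}+\int_If_\lambda(\{i:y_i>\lambda\})\,d\lambda.$$
By part 1, $y=x$ minimizes the integrand at every $\lambda$. Since $I$ is arbitrarily large, $x$ is a global minimizer.

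Optimality gives $b\in\partial f_L(x)$. That is, $b\in B(f)$ and $b^\top x\ge c^\top x$ for all $c\in B(f)$. For any such $c$, the Fenchel–Young inequality yields
$$\sum_i\psi_i^*(-c_i)\ge-c^\top x-\sum_i\psi_i(x_i)\ge-b^\top x-\sum_i\psi_i(x_i)=\sum_i\psi_i^*(-b_i).$$

**Part 3.** Call $S$ *tight* if it is a union of blocks of the last chain and $f(S)=b(S)$. Since $f-b$ is nonnegative and submodular, tight sets are closed under union and intersection. Since $d=0$, every $A_j$ is tight. We can write
$$f_\lambda(S)=\big[f(S)-b(S)\big]+\sum_{i\in S}\big(\psi_i'(\lambda)-\psi_i'(x_i)\big).$$
The set $Z_\lambda$ minimizes both terms, and all minimizers of $f_\lambda$ are unions of blocks. The minimizers of $f_\lambda$ are therefore exactly the tight sets between $\{i:x_i>\lambda\}$ and $\{i:x_i\ge\lambda\}$.

Let $C_j$ be the smallest tight set containing $B_j$. The tight sets are precisely the unions of the $C_j$, including the empty union. We compute $C_j$ as Bixby, Cunningham and Topkis (1985) do. Start from $A_j$, and for $l=j-1,\dots,1$ delete $B_l$ if the result is tight.

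By induction, the current set is $C_j\cup A_l$ just before $B_l$ is examined. If $B_l\not\subseteq C_j$, deletion gives the tight set $C_j\cup A_{l-1}$. Otherwise deletion gives a set containing $B_j$ but not $C_j$, which cannot be tight. The procedure thus ends at $C_j$, and uses at most $\binom k2$ queries over all $j$.

**Lower bound.** Split $[n]$ into sets $U$ and $W$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $c\in\mathbb R_+^{U\times W}$, define the submodular function
$$h_c(S)=\sum_{i\in U\cap S}\ \sum_{j\in W\setminus S}c_{ij}.$$
Its minimum value is zero. Let $c$ be the all-ones vector, and consider a run on $h_c$ with fewer than $|U||W|=\lfloor n^2/4\rfloor$ queries.

Each answer is linear in $c$, so some nonzero direction leaves all the answers unchanged. Move from $c$ along this direction or its negative until a coordinate first vanishes. We obtain $c'\ge0$ with $c'_{ij}=0$ for some $i,j$, and the same run is possible on $h_{c'}$. The set $\{i\}\cup(W\setminus\{j\})$ minimizes $h_{c'}$ but not $h_c$. The output is therefore wrong on one of the two inputs. ∎

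### D.2 Proof of Theorem 5.7

Replacing $f$ by $f-b^0$, we may assume that $b^0=0$ and $f\ge0$. The desired value is
$$\rho^*=\min\{f(S)/v(S):v(S)>0\}.$$
Let $S^*$ attain it.

Query one singleton with $v_i>0$, and run Algorithm 1. After querying a chain, let $\rho\ge0$ be the smallest ratio $f(A)/v(A)$ among all sets with $v(A)>0$ queried so far. Then $f(A)-\rho v(A)\ge0$ for every queried set $A$. Reply with the vector whose partial sums are
$$D_j=f(A_j)-\rho v(A_j)\quad(j<k),\qquad D_k=0.$$
This reply satisfies (2). Since $f([n])-\rho v([n])\ge0$, setting $D_k=0$ can only decrease the last increment. By (1) and Proposition 3.1, every union of blocks $S$ satisfies $d(S)\le f(S)-\rho v(S)$.

The value $\rho$ never increases and is always at least $\rho^*$. If its final value exceeded $\rho^*$, we would have $d(S^*)<0$ in every round in which $S^*$ is a union of blocks, contradicting (3). The final value is therefore $\rho^*$, and the complexity bounds follow from Theorem 4.2. ∎
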